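# Treatment Effects without the Proxy: Identification from the Poles of the Propensity Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Shen and Pan (2025) handle hidden confounding of a binary treatment by adjusting for a proxy, the conditional mean of the observed variables given the confounder. With a fixed number of covariates, an individual's proxy generally cannot be recovered. We ask whether the observed distribution determines the treatment effect anyway. Suppose that the confounder enters the outcome additively and that one covariate contains independent Gaussian noise. The dimension of the confounder, the direct effect of the covariate and the assignment mechanism are unrestricted. Under a tail condition and a nondegeneracy condition, we prove that the individual effect is identified wherever the covariate density of the treated agrees with a meromorphic function with infinitely many poles. For a normal covariate, a logistic propensity score therefore identifies the effect, while a probit score need not. Under the multiplicative assignment of Chen, Shen and Pan, an entire logit identifies the effect for every confounder exactly when it is not a polynomial of degree at most two. For one covariate and a polynomial logit of degree at least three, the minimax error for the average effect over a bounded interval is $n^{-1/6+o(1)}$.

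**Keywords:** causal effect identification, unmeasured confounding, propensity score, entire functions, minimax rate

## 1 Introduction

A comparison of treated and untreated individuals reveals a causal effect only after the common causes of treatment and outcome have been accounted for. When some of them are unmeasured, the analysis needs another source of information.

One source is a substitute for the confounder. Agrawal et al. (2023) show that, in causal additive models, the conditional mean of the observed variables given the confounder is such a substitute. They recover it as the number of variables grows. Chen, Shen and Pan (2025) carry this proxy over to binary treatments. Their leading example is additive, and its treatment probability is a covariate factor times a confounder factor. Their consistency theorem assumes that every individual's proxy is estimated consistently, which is generally impossible with a fixed number of covariates. We ask whether that model needs the proxy at all.

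Existing methods without a proxy restrict something that this model leaves free. Heckman (1978) uses jointly normal errors, and Li, Shen and Pan (2024) use Gaussian confounding and sublinear mechanisms. Lewbel (2012) uses heteroscedasticity with respect to exogenous covariates. Liu et al. (2025) identify the effect on the treated under multiplicative assignment, using an instrument that is independent of the confounder and excluded from the untreated outcome. Liu et al. (2026) allow the instrument a direct effect, which they read off the treated arm. Both papers allow latent effect heterogeneity, so their models are not special cases of ours.

Discontinuity and kink designs (Hahn, Todd and van der Klaauw, 2001; Card et al., 2015) allow a confounded covariate. They need an assignment rule that is rougher than the mean potential outcomes. We borrow from that literature the idea that noise in a covariate makes the conditional law of the confounder vary smoothly (Lee, 2008; Eckles et al., 2025).

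In this paper the covariate is confounded, its direct effect in each arm is an arbitrary measurable function, and the propensity score may be analytic. We know of no earlier identification result in this setting. Our contributions are the following.

- **Identification.** Without any model for assignment, we show that singularities of the propensity score in the complex plane identify the individual effect (Theorem 1).
- **Methodology.** Under multiplicative assignment, we extract the confounding bias from the third central moment of the control outcomes. We determine exactly which entire logits guarantee identification (Theorem 4).
- **Statistical guarantee.** For polynomial logits, the minimax exponent is $1/6$ from degree three onward. In degrees one and two, consistent estimation is impossible (Theorem 5).

Section 2 treats arbitrary assignment. Section 3 constructs a bias-corrected estimator under multiplicative assignment, and Section 4 gives its rate. Section 5 shows by example what the conditions exclude, and Section 6 concludes. Proofs are in the appendices.

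## 2 Causal Effects Identification

### 2.1 Individual and Average Treatment Effects

We observe a covariate $X\in\mathbb R$, a treatment $D\in\{0,1\}$ and the outcome $Y=Y(D)$.

**Assumption 1 (Additive Confounding).** There are a latent variable $H$, real variables $G=G(H)$ and $V=V(H)$, and a measurable function $f$ such that
$$X=G+\varepsilon,\qquad Y(d)=f(X,d)+V,\quad d=0,1,$$
where $\varepsilon\sim N(0,\sigma^2)$ is independent of $H$ and $\sigma>0$ is unknown.

Nothing is assumed about $D$, which may depend on $X$, $H$ and further randomness in any way. The individual treatment effect (ITE) is $\tau(x)=f(x,1)-f(x,0)$. The average treatment effect (ATE) is $\mathbb E\,\tau(X)$, when this exists.

**Example 1.** In Example 1 of Chen, Shen and Pan (2025), let $X$ be the last covariate and suppose that its noise is Gaussian. Absorb the outcome noise into $H$ and condition on all earlier covariates. Then Assumption 1 holds, and
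$$P(D=1\mid X,H)=a(X)\,b(H),\qquad a=\frac1{1+e^{q}},\quad 0<b<1. \tag{1}$$
We call $q$ the logit. Our identification results thus apply with any number of covariates, conditionally on all but the last.

The proxy in that example is $S=\mathbb E[Z\mid H]$, where $Z$ collects all observed variables. If all the noises have positive densities, the conditional law of $H$ given $Z$ is equivalent to its marginal law. A nonconstant $S$ is then not a function of $Z$.

Let $\phi_\sigma$ be the density of $\varepsilon$. For an integrable function $U$ of $H$, put
$$[U](z)=\mathbb E\{U\phi_\sigma(z-G)\},\qquad z\in\mathbb C .$$
This function is entire, and
$$|[U](z)|\le \sigma^{-1}\,\mathbb E|U|\,\exp\{(\operatorname{Im}z)^2/(2\sigma^2)\}. \tag{2}$$
The density of $X$ is $m=[1]$, and $\mathbb E(U\mid X=x)=[U](x)/m(x)$. Write $p(x)=P(D=1\mid X=x)$ for the propensity score and $m_1=pm$ for the unnormalized covariate density of the treated.

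### 2.2 Identification without the Proxy

**Assumption 2 (Light Tails).** $\mathbb E\exp(cV^2)<\infty$ for some $c>0$.

**Assumption 3 (Nonuniform Residues).** For almost every $x$, there is no $\delta>0$ such that $V$ modulo $\delta$ is uniformly distributed given $X=x$.

Assumption 3 holds, for instance, if $(G,V)$ is jointly normal. It also follows from a condition on the observed law. If $\mathbb E(e^{itV}\mid X=x)=0$, then
$$|\mathbb E(De^{itY}\mid X=x)|=|\mathbb E((1-D)e^{itY}\mid X=x)|.$$
So it suffices that, for almost every $x$, this equality does not hold along a whole progression $T,2T,3T,\dots$ with $T>0$.

**Theorem 1 (Identification under arbitrary assignment).** Let a model satisfy Assumptions 1–3, and let $A\subset\mathbb R$ be a Borel set. Suppose that either

(a) $m_1$ agrees almost everywhere on $A$ with a meromorphic function on $\mathbb C$ that has infinitely many poles, or

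(b) $m_1$ agrees with no real-analytic function, defined on an interval, on a subset of $A$ of positive measure.

Then every model that satisfies Assumptions 1–2 and gives the same law of $(X,D,Y)$ has the same ITE almost everywhere on $A$.

Conditions (a) and (b) involve only the law of $(X,D)$. The competing model has its own confounder, noise variance, outcome function and assignment mechanism.

The proof starts from a simple observation. If two models differ by $\delta$ in the effect at $x$, their residuals differ by a constant plus $\delta D$. Reducing modulo $\delta$ removes $D$, however it was assigned. The resulting constraint continues analytically along a complex curve. That curve must avoid every pole in (a), yet it can avoid only finitely many values of the covariate.

**Corollary 2.** Under Assumptions 1–3, let $q$ be a polynomial of degree $\nu$. The conclusion of Theorem 1 holds on any interval where one of the following is true:

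(i) $p=1/(1+e^q)$, $\nu\ge1$, and $X$ is normal;

(ii) $p=1/(1+e^q)$ and $\nu\ge3$;

(iii) assignment has the form (1) and $\nu\ge3$.

The statement is local, so it applies piece by piece to spline logits.

## 3 Causal Effects Estimation under Multiplicative Assignment

### 3.1 A Formula for the Confounding Bias

When (1) is part of the model, Assumptions 2 and 3 can be dropped.

**Assumption 4 (Multiplicative Assignment).** Equation (1) holds with a measurable real function $q$, and $\mathbb E|V|^3<\infty$.

Let $\mu_d(x)=\mathbb E(Y\mid X=x,D=d)$ and $\lambda=1/(1-p)$. Let $\kappa(x)$ be the third central moment of $Y$ given $X=x$ and $D=0$. These functions are observable. Define also the unobservable functions
$$u_r=\frac{[bV^r]}{[b]},\qquad \Delta_r=\frac{[V^r]}{m}-u_r .$$

**Lemma 3.** Under Assumptions 1 and 4,
$$\tau=\mu_1-\mu_0+\gamma,\qquad \gamma=\lambda\Delta_1,\qquad \kappa=\sum_{j=0}^3c_j\lambda^j,\qquad c_3=2\Delta_1^3 ,$$
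where each $c_j$ is a universal polynomial of degree at most three in $(u_r,\Delta_r)_{r\le3}$.

The coefficients $c_j$ involve neither $a$ nor $f$. To find the bias, it is therefore enough to separate the powers of $\lambda$.

This is immediate if $X$ is independent of $H$, and then no Gaussian noise is needed. The $c_j$ are constants, and $c_3$ is the third divided difference of $\kappa$ against $\lambda$ at any four distinct propensity levels. When $X$ is confounded, the $c_j$ are unknown functions of $x$. They can still be separated.

**Theorem 4 (A dichotomy for the logit).** Consider the models that satisfy Assumptions 1 and 4.

(a) Suppose that, on some interval, $q$ agrees with an entire function that is not a polynomial of degree at most two. Then every observationally equivalent model has the same ITE almost everywhere on $\mathbb R$.

(b) For every polynomial $q$ of degree at most two, there are observationally equivalent models with logit $q$ whose ATEs fill the interval $[-1,1]$.

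In part (a) the bias is found from control outcomes alone. Hence $Y(1)$ may be an arbitrary integrable variable, with unrestricted effect heterogeneity. The identified quantity $\mu_1-\mu_0+\gamma$ is then $\mathbb E\{Y(1)-Y(0)\mid X,D=1\}$.

The models in part (b) are instances of the example for which Chen, Shen and Pan verify proxy sufficiency. That assumption alone therefore does not identify the ATE from the observed law.

### 3.2 Bias Correction

For estimation we take one covariate and $n$ independent observations.

**Assumption 5 (Model Class).** The class $\mathcal M_{\nu,K}$ consists of the models that satisfy Assumptions 1 and 4 and the following conditions.

1. *Latent variables:* $1/K\le\sigma\le K$, $\mathbb E|G|\le K$, $\mathbb EV^6\le K$ and $1/K\le b\le1-1/K$.
2. *Logit:* $q$ is a polynomial of degree $\nu$. Its coefficients have modulus at most $K$, and the leading one has modulus at least $1/K$.
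3. *Outcome:* $f(\cdot,d)$ is $K$-Lipschitz and $|f(0,d)|\le K$ for $d=0,1$.

A polynomial logit can destroy overlap in the tails. We therefore estimate $\tau_I=\mathbb E\{\tau(X)\mid X\in I\}$ for a fixed bounded interval $I$ of positive length. This is the ATE when the effect is constant.

Fix $\eta\in(0,1/6)$ and set
$$k=\Big\lceil \frac{\log n}{\sqrt{\log\log n}}\Big\rceil,\quad \rho=k^{1/\nu},\quad J=[-\rho,\rho],\quad h_0=n^{-1+\eta},\quad h_1=n^{-\eta}.$$
Take an integer $s\ge1/(2\eta)$. Let $\psi$ be a smooth kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,s-1$.

1. Cover $[-\rho-1,\rho+1]$ by cells $[x_l,x_l+h_0)$, where $x_l=lh_0$. Return zero if some cell has no treated unit or fewer than three controls. Otherwise record three statistics in cell $l$:
   - $D_l^*$, the treatment of its first unit;
   - $T_l=\frac32\sum(Y_i-\bar Y)^3$, computed from its first three controls;
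   - $B_l$, its first treated outcome minus its first control outcome.
2. For $x\in J$, put
$$\big(\hat p(x),\hat\kappa(x)\big)=\frac{h_0}{h_1}\sum_l\psi\Big(\frac{x-x_l}{h_1}\Big)\big(D^*_l,T_l\big).$$
3. Choose a model in $\mathcal M_{\nu,K}$ whose functions $(\tilde p,\tilde\kappa)$ minimize $\|\hat p-\tilde p\|_{L^1(J)}+\|\hat\kappa-\tilde\kappa\|_{L^1(J)}$ to within $1/n$. Searching a countable dense subclass makes the choice measurable. Let $\hat\gamma$ be the function $\gamma$ of the chosen model.
4. Let $\hat\tau_I$ be the average of $B_{l(i)}+\hat\gamma(X_i)$ over the units with $X_i\in I$, where $l(i)$ is the cell of unit $i$. Truncate it at $\pm2K(1+\sup_I|x|)$.

## 4 Theoretical Properties of the Estimator

**Theorem 5 (Minimax rate).** Let $K$ exceed a sufficiently large absolute constant. The following hold for all large $n$, with positive constants $c,C$ that do not depend on $n$.

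(a) If $\nu\ge3$, then
$$\sup_{\mathcal M_{\nu,K}}\mathbb E|\hat\tau_I-\tau_I|\le Cn^{-1/6+\eta}.$$
On the subclass where $\inf_I|\gamma|\ge\gamma_0$, for a fixed $\gamma_0>0$, the same estimator has risk at most $Cn^{-1/2+3\eta}$.

(b) If $\nu\ge3$, every estimator has maximal risk at least $cn^{-1/6}$, even when the law of $(X,D)$ is known.

(c) If $\nu\in\{1,2\}$, every estimator has maximal risk at least $1$.

Since $\eta$ is arbitrary, the minimax risk is $n^{-1/6+o(1)}$ for $\nu\ge3$. Three facts explain this rate.

1. The observable functions $p$ and $\kappa$ are analytic, although $f$ need not be. They can be estimated at nearly the parametric rate.
2. Separating the powers of $\lambda$ costs only a factor $n^{o(1)}$. This is the step that needs $\nu\ge3$.
3. The bias is a cube root. The hardest cases have confounding of size $n^{-1/6}$, whose sign cannot be determined reliably. Stronger confounding is easier to remove.

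The same exponent arises by moment matching in two-component mixtures (Heinrich and Kahn, 2018).

## 5 Examples

**Example 2 (Logit and probit).** Let $G$ and $\varepsilon$ be independent $N(0,1/2)$ variables, and let $D=\mathbf 1\{G>0\}$. Then $X$ is standard normal and $p$ is the standard normal distribution function. With an independent standard normal $\zeta$, put
$$V=\zeta+\theta D,\qquad f(x,d)=-\theta d .$$
Assumptions 1–3 hold and $Y=\zeta$ for every $\theta$, so the ATE can be any real number. Here $m_1$ is entire. With the same covariate law and a logistic propensity score, Corollary 2 gives point identification. Sensitivity to the link also occurs in parametric missing-data models, where it favors the probit (Miao, Ding and Geng, 2016).

**Example 3 (Assumption 3 cannot be dropped).** Take any propensity score $p$. Let $V$ be uniform on $[0,1]$ and independent of $(G,\varepsilon)$. Set $D=\mathbf 1\{V<p(X)\}$ and $Y=V$, so the effect is zero. The variable $\tilde V=V-p(X)+D$ is also uniform and independent of $(G,\varepsilon)$. The representation $Y=p(X)-D+\tilde V$ gives the same data with effect $-1$.

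## 6 Discussion

In the additive model, Gaussian noise in one covariate can take the place of the proxy. The results depend on additivity and on the Gaussian form of that noise. Logistic and probit curves are numerically close, so Example 2 also warns against expecting stable estimation from Theorem 1 alone.

Our rate covers one covariate, multiplicative assignment and a bounded interval. Its constants may be large, and we make no computational claim for Step 3. We have not settled the case of finitely many poles in Theorem 1, the rate under arbitrary assignment, or whether the factor $n^{o(1)}$ is necessary.

## Appendix A. Technical Proofs

A tilde marks the objects of a second model. Let $\mathcal E$ be the ring of entire functions bounded by $Ce^{C|z|^2}$ for some $C$. By (2), it contains every $[U]$.

### Proof of Theorem 1

*Step 1: reduction modulo the difference in effects.* Put
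$$M(z,t)=\mathbb E\{e^{itV}\phi_\sigma(z-G)\},$$
and define $\tilde M$ likewise. By Assumption 2, both functions are entire on $\mathbb C^2$ and bounded by $C\exp\{C(|z|^2+|t|^2)\}$. Both equal $m(z)$ at $t=0$. Define the entire function
$$\Lambda(z)=-i\,\partial_t(\tilde M-M)(z,0).$$

Let $\beta=f(\cdot,0)-\tilde f(\cdot,0)$ and $\delta=\tau-\tilde\tau$. The two residuals are functions of the observed variables, and they satisfy
$$\tilde V=V+\beta(X)+\delta(X)D.$$
For almost every $x$, their conditional characteristic functions are $M(x,\cdot)/m(x)$ and $\tilde M(x,\cdot)/m(x)$. Taking conditional means gives $\Lambda=\beta m+\delta m_1$ almost everywhere.

Suppose that $\delta\ne0$ on a set $E\subset A$ of positive measure, and put $T(x)=2\pi/\delta(x)$. We shall repeatedly shrink $E$ while keeping its measure positive. Since $D$ is an integer,
$$\tilde M(x,lT)=e^{ilT\beta}M(x,lT),\qquad x\in E,\ l\in\mathbb Z. \tag{3}$$
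By Assumption 3 and countability, we may assume that a single integer $j\ge1$ has $M(x,jT(x))\neq0$ throughout $E$. Eliminating $\beta$ gives
$$\frac{\tilde M(x,jT)}{M(x,jT)}=\exp\Big\{ij\,\frac{T\Lambda-2\pi m_1}{m}\Big\},\qquad x\in E. \tag{4}$$
Define
$$F(z,t)=\tilde M(z,2t)M(z,t)^2-M(z,2t)\tilde M(z,t)^2 .$$
By (3), $F(x,lT(x))=0$ for all $x\in E$ and $l\in\mathbb Z$.

*Step 2: $F$ is not identically zero.* Suppose that it is, and fix a real $x$. Near $t=0$, the analytic function $g(t)=\log\{\tilde M(x,t)/M(x,t)\}$ with $g(0)=0$ satisfies $g(2t)=2g(t)$. Hence $g$ is linear, and $\tilde M=e^{it\Lambda/m}M$ for all $t$.

Equation (4) now gives $jp(x)\in\mathbb Z$ on $E$. So $m_1$ equals a constant multiple of the entire function $m$ on a subset of $A$ of positive measure. This contradicts (b). By the identity theorem, it also contradicts (a).

*Step 3: passage to a curve.* The zero set of $F$ has countably many irreducible components. After shrinking $E$, one component $\Gamma$ contains every point $(x,T(x))$ with $x\in E$.

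Let $\mathcal R$ be the normalization of $\Gamma$. It is a connected Riemann surface on which the coordinates $z$ and $t$ are holomorphic. The function $z$ is nonconstant, and $t\not\equiv0$. The points of $\mathcal R$ above $\{(x,T(x)):x\in E\}$ form an uncountable set. By the identity theorem, $F(z,lt)\equiv0$ on $\mathcal R$ for every integer $l$. Lemma 6 then shows that $z:\mathcal R\to\mathbb C$ omits only finitely many values.

*Step 4: case (a).* Let $\xi$ be the meromorphic function in (a). We may assume that $m_1=\xi$ throughout $E$. The function
$$u=\frac{t\Lambda(z)-2\pi\xi(z)}{m(z)}$$
is meromorphic on $\mathcal R$, and the complement of its poles is connected. On that complement, (4) and the identity theorem give
$$\tilde M(z,jt)=e^{iju}M(z,jt).$$
Since $M(z,jt)\not\equiv0$, the function $e^{iju}$ extends meromorphically to $\mathcal R$. A pole of $u$ would be an essential singularity of $e^{iju}$, so $u$ has no poles.

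It follows that $2\pi\xi(z)=t\Lambda(z)-u\,m(z)$ is holomorphic on $\mathcal R$. Thus $z$ omits each of the infinitely many poles of $\xi$, which contradicts Step 3.

*Step 5: case (b).* Remove from $\mathcal R$ the critical points of $z$ and the zeros of $m(z)M(z,jt)\tilde M(z,jt)$. This set is countable. Cover the rest by countably many discs on which $z$ is a coordinate.

One of these discs contains points above $(x,T(x))$ for a set of $x\in E$ of positive measure. On that disc, $t$ is a holomorphic function of $z$, and the left side of (4) has a holomorphic logarithm. So on this set of $x$, the function $p$ agrees with a holomorphic function modulo $j^{-1}\mathbb Z$. One additive constant occurs on a subset of positive measure, which contradicts (b). ∎

### Proof of Corollary 2

In each case $m_1=N/(1+e^q)$ on the interval, where $N=m$ or $N=[b]$. For large $r$ and every odd integer $l$ with $|l|\le cr^\nu$, the equation $q(z)=i\pi l$ has a root in $|z|\le r$. Hence $1+e^q$ has at least $c'r^\nu$ distinct zeros in that disc.

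A normal density has no complex zeros. In general $N\in\mathcal E$, so by Jensen's formula it has $O(r^2)$ zeros in the disc. In all three cases infinitely many poles remain uncancelled, and Theorem 1(a) applies. ∎

### Proof of Lemma 3

The factor $a(x)$ cancels from the law of $H$ given $X=x$ and $D=1$. Therefore $\mathbb E(V^r\mid X=x,D=1)=u_r(x)$. The law of total expectation then gives
$$\mathbb E(V^r\mid X=x,D=0)=u_r+\lambda\Delta_r .$$
Taking $r=1$ yields $\mu_1-\mu_0=\tau-\lambda\Delta_1$. Central moments are unaffected by the shift $f(x,0)$, so
$$\kappa=(u_3+\lambda\Delta_3)-3(u_1+\lambda\Delta_1)(u_2+\lambda\Delta_2)+2(u_1+\lambda\Delta_1)^3 .$$
Expanding in $\lambda$ proves the claim. ∎

### Proof of Theorem 4

(a) We first derive two identities that hold for any pair of models. Put $\Omega=(m[b]\,\tilde m[\tilde b])^3$, with each bracket computed in its own model. For an indeterminate $w$, define
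$$\Pi(z,w)=\Omega\sum_{j=0}^3(c_j-\tilde c_j)\{m(1+w)\}^j\{m(1+w)-[b]\}^{3-j}=\sum_{j=0}^3P_j(z)w^j .$$
By Lemma 3, each $P_j$ is a universal polynomial in brackets. In particular $P_j\in\mathcal E$.

Since $p=a[b]/m$, we have $\lambda=m(1+e^q)/\{m(1+e^q)-[b]\}$. On the real line, therefore,
$$\Pi(x,e^{q})=\Omega\,\{m(1+e^q)-[b]\}^3\Big\{\kappa-\tilde\kappa-\sum_j\tilde c_j(\lambda^j-\tilde\lambda^j)\Big\}. \tag{5}$$
At $w_0=[b]/m-1\in[-1,0]$, only the term $j=3$ in the definition of $\Pi$ survives:
$$\Pi(x,w_0)=2\,\Omega\,[b]^3(\Delta_1^3-\tilde\Delta_1^3). \tag{6}$$

Now let the two models be observationally equivalent, so that (5) vanishes almost everywhere. If $q_*$ is the entire function in the statement, then $\sum_jP_je^{jq_*}\equiv0$ on $\mathbb C$.

Suppose that some $P_j$ is nonzero, and let $P_l$ be the last such coefficient. Considering $|e^{q_*}|\le1$ and $|e^{q_*}|>1$ separately gives
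$$|P_le^{q_*}|\le\sum_{j\le l}|P_j|.$$
Thus $P_l$ and $P_le^{q_*}$ have order at most two and have the same zeros. By Hadamard's factorization theorem, $q_*$ is a polynomial of degree at most two, which was excluded.

Hence $\Pi\equiv0$. Equation (6) gives $\Delta_1=\tilde\Delta_1$, and Lemma 3 gives $\tau=\tilde\tau$ almost everywhere.

(b) Choose a normal density $\phi$ narrow enough that $e^q\phi$ is a multiple of a normal density. Let $X$ have the two-component mixture density proportional to $\phi+e^q\phi$, and let $U$ indicate the first component. Then $P(U=1\mid X)=a(X)$.

For $\sigma$ below both component standard deviations, we can write $X=G+\varepsilon$ with $\varepsilon$ independent of $(G,U)$. The function $\omega(G)=P(U=1\mid G)/4$ satisfies $\mathbb E\{\omega(G)\mid X\}=a(X)/4$.

Let $\ell$ be the standard logistic density, so that $|\ell'|\le\ell$. For $|\theta|\le1$, take $H=(G,V)$, where $V$ has conditional density
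$$g_\theta(v\mid G)=\{1-\omega(G)\}\ell(v)+\omega(G)\ell(v-\theta).$$
Set
$$b=\frac{\ell(V-\theta)}{4g_\theta(V\mid G)}\in\Big[\frac1{4e},\frac e4\Big],\qquad f(x,d)=-\theta d .$$
Given $X=x$, the subdensity of $V$ is $a(x)\ell(v-\theta)/4$ on $\{D=1\}$ and $\{1-a(x)/4\}\ell(v)$ on $\{D=0\}$. So for every $\theta$ we have $p=a/4$, and $Y$ has density $\ell$ independently of $(X,D)$. The ATE is $-\theta$. Adding the same independent noise to $Y$ in every model preserves these conclusions about equivalence and the ATE. ∎

### Proof of Theorem 5

All constants and $o(1)$ terms are uniform over $\mathcal M_{\nu,K}$. Note that $e^{Ck}=n^{o(1)}$ for every fixed $C$.

*(a) Step 1: the preliminary estimates.* Work on $[-\rho-2,\rho+2]$. Since $P(|G|\le2K)\ge1/2$, we have $m\ge ce^{-C\rho^2}=n^{-o(1)}$ there. Also $|q|\le Ck$, $[b]\ge m/K$ and $\lambda\le K$.

By (2) and Cauchy's estimates, each fixed derivative of $[V^r]$ and $[bV^r]$, $r\le6$, is bounded on $\mathbb R$. Hence $p$, $\kappa$, the $c_j$ and the moments $u_r+\lambda\Delta_r$ are at most $n^{o(1)}$ in modulus, as are their derivatives of any fixed order. On a fixed neighborhood of $I$, these bounds are constants.

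Each cell has at least $n^{\eta-o(1)}$ expected units in each arm. By Chernoff's inequality, the estimator returns zero in its first step with probability smaller than every power of $n$. The estimator is bounded, so this event is negligible. Expectations below are restricted to its complement.

Condition on every unit's cell and treatment. The $T_l$ are then independent. Each is unbiased for the third central moment of $Y$ among the controls of its cell. For these controls, $Y-f(x_l,0)=V+O(h_0)$. Therefore
$$\mathbb ET_l=\kappa(x_l)+O(h_0n^{o(1)}),\qquad \operatorname{Var}T_l\le n^{o(1)} .$$
Conditioning on cell membership alone, on the larger event that no cell is empty, gives the same statements for $D_l^*$ and $p$.

Both kernel estimates thus have bias at most $n^{o(1)}(h_1^s+h_0/h_1)$ and variance at most $n^{o(1)}h_0/h_1$. Let tildes denote the model fitted by the estimator, and put
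$$\mathfrak d=\|p-\tilde p\|_{L^1(J)}+\|\kappa-\tilde\kappa\|_{L^1(J)}+n^{-1}.$$
By the triangle inequality,
$$\mathbb E\,\mathfrak d\le n^{-1/2+\eta+o(1)}. \tag{7}$$

*Step 2: separating the powers.* Form $\Pi$ from the true and fitted models. Equation (5) gives
$$\int_J|\Pi(x,e^{q(x)})|\,dx\le n^{o(1)}\mathfrak d .$$
Let $Q_j$ be the Taylor polynomial of $P_j$ of degree $k$, and write $L=\log n$. We have $|P_j(z)|\le Ce^{C|z|^2}$ uniformly. Since $\nu\ge3$, we also have $\rho\le L^{1/3}$. Cauchy's estimates on $|z|=L^{1/2}$ give, for large $n$,
$$\sup_{|z|\le\rho}|P_j-Q_j|\le C\exp\{CL-\tfrac16k\log L\}\le n^{-2}.$$

Apply Lemma 7 to the $Q_j$. It gives $\sup_J|P_j|\le n^{o(1)}\mathfrak d$ for each $j$. For large $n$ we have $I\subset J$, and $\Omega[b]^3$ is bounded below on $I$. So (6) yields
$$\sup_I|\Delta_1^3-\tilde\Delta_1^3|\le n^{o(1)}\mathfrak d. \tag{8}$$

Comparing $p-\tilde p$ with its convolution with $h_1^{-1}\psi(\cdot/h_1)$ gives
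$$\sup_I|\lambda-\tilde\lambda|\le C(n^\eta\mathfrak d+n^{-1/2}).$$
For real $x$ and $y$,
$$|x-y|^3\le4|x^3-y^3|,\qquad x^2|x-y|\le\tfrac43|x^3-y^3| .$$
The first inequality, (7), (8) and Jensen's inequality give
$$\mathbb E\sup_I|\hat\gamma-\gamma|\le n^{-1/6+\eta/3+o(1)}+n^{-1/2+2\eta+o(1)} .$$
If $\inf_I|\gamma|\ge\gamma_0$, then $|\Delta_1|\ge\gamma_0/K$ on $I$. The second inequality then removes the first term.

*Step 3: the unadjusted contrast.* Let $N_l$ count the units in the intersection of cell $l$ with $I$, and let $N=\sum_lN_l$. Outside an exponentially unlikely event, $N\ge cn$.

Given all the $(X_i,D_i)$, the relevant $B_l$ are independent and have bounded variances. The conditional mean of $B_{l(i)}$ is $(\mu_1-\mu_0)(X_i)+O(h_0)$. Moreover $\mathbb E\sum_lN_l^2\le n+Cn^2h_0$. So replacing $B_{l(i)}$ by $(\mu_1-\mu_0)(X_i)$ changes the average by $O(h_0^{1/2})$ in expected absolute value.

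The sample average of $\tau(X_i)$ over $I$ has error $O(n^{-1/2})$. Lemma 3 and Step 2 complete the proof of (a).

*(b)* Take $G=0$, $\sigma=1$ and $q(x)=x^\nu$. Let $V$ have the logistic density $\ell$. For small $|\theta|$, put
$$b=\frac{\ell(V-\theta)}{4\ell(V)} .$$
Then $p=a/4$ for every $\theta$. Write $o=p/(1-p)$, and set
$$f(x,1)=-\theta,\qquad f(x,0)=\theta\,o(x).$$
These models belong to $\mathcal M_{\nu,K}$, and $\tau=-\theta(1+o)$.

The law of $(X,D)$ does not depend on $\theta$, and treated outcomes have density $\ell$. Control outcomes have conditional density
$$g_\theta(y)=(1+o)\,\ell(y-o\theta)-o\,\ell\{y-(1+o)\theta\}.$$
Since $|\ell^{(j)}|\le C_j\ell$ for every $j$, Taylor's theorem gives, uniformly in $x$ and $y$,
$$g_\theta=\ell-\tfrac12o(1+o)\theta^2\ell''+O(|\theta|^3\ell).$$
Thus $|g_\theta-g_{-\theta}|\le C|\theta|^3\ell$ and $g_{-\theta}\ge\ell/2$. The chi-squared divergence between the two observed laws is at most $C\theta^6$, while their targets differ by at least $2|\theta|$. Le Cam's two-point inequality with $\theta=cn^{-1/6}$ proves (b).

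*(c)* Take $q(x)=x^\nu$ and $\theta=\pm1$ in the proof of Theorem 4(b). For large $K$, both models lie in $\mathcal M_{\nu,K}$. They have the same observed law, and their targets differ by two. ∎

## Appendix B. Technical Lemmas

We use two classical results.

- **Minimum modulus** (Titchmarsh, 1939, Chapter 8). A nonzero entire function $g$ of order at most two satisfies $\min_{|z|=r}|g(z)|\ge e^{-r^3}$ for arbitrarily large $r$.
- **Zero sets of finite order** (Stoll, 1953; Lelong and Gruman, 1986, Chapter 3). If the area of an analytic curve in $\mathbb C^2$ within the ball of radius $r$ grows at most polynomially, the curve is the zero set of an entire function of finite order. By Jensen's formula, this applies to every irreducible component of the zero set of a nonzero entire function of finite order.

**Lemma 6 (Omitted values).** Let $F\not\equiv0$ be entire on $\mathbb C^2$, with $|F(z,t)|\le C\exp\{C(|z|^2+|t|^2)\}$. Let $\Gamma$ be an irreducible component of its zero set on which $z$ is nonconstant and $t\not\equiv0$. Suppose that $F(z,lt)=0$ on $\Gamma$ for all integers $l\ge1$. Then the projection of $\Gamma$ to the $z$-plane omits only finitely many points.

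*Proof.* We first show that $\Gamma$ does not meet $\{t=0\}$. Suppose that $(z_0,0)\in\Gamma$. Write $F=(z-z_0)^hF_0$ with $F_0(z_0,\cdot)\not\equiv0$. Since $z$ is nonconstant, $F_0(z,lt)=0$ on $\Gamma$ for all $l\ge1$.

In this case $t$ is nonconstant on the normalization of $\Gamma$, so it is an open map. For any $t_*\in\mathbb C$ and all large $l$, there are therefore points $(z_l,t_*/l)\in\Gamma$ with $z_l\to z_0$. Then $F_0(z_l,t_*)=0$, and in the limit $F_0(z_0,t_*)=0$. Since $t_*$ was arbitrary, this is a contradiction.

Next, choose $|t_0|\le1$ with $F(\cdot,t_0)\not\equiv0$. Call $r\ge1$ *good* if $|F(z,t_0)|\ge e^{-r^3}$ on $|z|=r$. There are arbitrarily large good radii.

For $z$ on a good circle, Jensen's formula centered at $t_0$ shows that $F(z,\cdot)$ has at most $Cr^3$ zeros in the closed unit disc. If $(z,t)\in\Gamma$, the points $lt$ with $1\le l\le1/|t|$ are distinct zeros in that disc. Hence
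$$|t|\ge cr^{-3}\quad\text{whenever }(z,t)\in\Gamma\text{ and }|z|=r\text{ is good}. \tag{9}$$

Let $\Psi$ be an entire function of finite order with zero set $\Gamma$. The function $\Psi(z,0)$ has no zeros, so it is the exponential of a polynomial. Dividing by it, we may assume that for some $\varrho$,
$$\Psi(z,0)=1,\qquad \log|\Psi(z,t)|\le C(1+|z|+|t|)^{\varrho}.$$
Near $t=0$, expand
$$\log\Psi(z,t)=\sum_{N\ge1}\alpha_N(z)t^N.$$
Each $\alpha_N$ is a polynomial in the Taylor coefficients of $\Psi(z,\cdot)$, so it is entire.

On a good circle, (9) shows that this logarithm is holomorphic for $|t|<cr^{-3}$. Its real part there is at most $Cr^\varrho$. Carathéodory's coefficient inequality gives $|\alpha_N(z)|\le C_Nr^{\varrho+3N}$. Good radii are unbounded, so every $\alpha_N$ is a polynomial.

If $z_0$ is omitted, then $\Psi(z_0,\cdot)$ has no zeros. By Hadamard's theorem, $\alpha_N(z_0)=0$ for all $N>\varrho$. Infinitely many omitted points would force $\alpha_N\equiv0$ for all $N>\varrho$. Then $\Psi$ would be the exponential of a polynomial, and $\Gamma$ would be empty. ∎

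The last lemma is a Bernstein–Walsh inequality on an exponential curve, of the kind studied by Coman and Poletsky (2003). Write $\|g\|_r=\max_{|z|\le r}|g(z)|$.

**Lemma 7 (Stable separation of exponentials).** Let $q$ be as in Assumption 5. There is $C=C(\nu,K)$ such that, for every integer $k\ge1$ and all polynomials $Q_0,\dots,Q_3$ of degree at most $k$,
$$\sum_{j=0}^3\|Q_j\|_\rho\le e^{Ck}\int_{-\rho}^{\rho}\Big|\sum_{j=0}^3Q_j(x)e^{jq(x)}\Big|\,dx,\qquad \rho=k^{1/\nu}.$$

*Proof.* Put $F=\sum_jQ_je^{jq}$, $N_j=\|Q_j\|_\rho$ and $N=\sum_jN_j$. Choose a unit complex number $\zeta$ at which the leading term of $q$ is negative. There are $c\in(0,1)$ and $t_0\ge1$, depending only on $\nu$ and $K$, such that for $t\ge t_0$,
$$-Ct^\nu k\le\operatorname{Re}q\le-ct^\nu k\quad\text{on }\mathcal D_t=\{|z-t\rho\zeta|\le ct\rho\}.$$

Enlarging a disc concentrically by a factor $R$ multiplies the maximum modulus of a polynomial of degree at most $k$ by at most $R^k$. Hence
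$$\max_{\mathcal D_t}|Q_j|\le(2t)^kN_j,\qquad N_j\le(2/c)^k\max_{\mathcal D_t}|Q_j| .$$
Solving the definition of $F$ for $Q_j$ on $\mathcal D_t$ gives
$$N_j\le(4t/c)^k\Big\{e^{3Ct^\nu k}\Big(\|F\|_{2t\rho}+\sum_{l<j}N_l\Big)+e^{-ct^\nu k}\sum_{l>j}N_l\Big\}. \tag{10}$$

We claim that for $j=4,3,\dots,0$ there are constants $C_j$ and $R_j\ge1$ such that
$$\sum_{l\ge j}N_l\le e^{C_jk}\Big(\|F\|_{R_j\rho}+\sum_{l<j}N_l\Big). \tag{11}$$
For $j=4$ the left side is zero. Assume the claim for $j+1$, and substitute it into the last sum of (10). Fix $t\ge t_0$ so large that
$$(4t/c)\,e^{C_{j+1}-ct^\nu}\le1/2.$$
The resulting coefficient of $N_j$ on the right is at most $1/2$, so that term can be absorbed on the left. This bounds $N_j$ in the required form. Combining it with the claim for $j+1$ proves (11) for $j$.

Taking $j=0$ gives $N\le e^{C_0k}\|F\|_{R\rho}$, where $R=R_0$.

It remains to pass from the disc to the real segment. Let
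$$F_1(z)=\int_0^zF,\qquad B=\int_{-\rho}^\rho|F|.$$
Then $|F_1|\le B$ on $[-\rho,\rho]$. Both $B$ and $\|F_1\|_{3R\rho}$ are at most $e^{Ck}N$.

Apply the two-constants theorem in the disc $|z|<3R\rho$ slit along $[-\rho,\rho]$. By scale invariance, there is $\vartheta\in(0,1)$, depending only on $R$, such that
$$\|F_1\|_{2R\rho}\le B^\vartheta(e^{Ck}N)^{1-\vartheta}.$$
Cauchy's estimate gives $\|F\|_{R\rho}\le\|F_1\|_{2R\rho}$. Therefore $N\le e^{C'k}B^\vartheta N^{1-\vartheta}$, and so $N\le e^{C'k/\vartheta}B$. ∎
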